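# ADAPT WITHOUT FEAR: SERVER OPTIMIZERS AND THE OPTIMAL RATE IN TRUNCATED FEDERATED LOW-RANK ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TFLoRA merges federated low-rank adapters by averaging their products, applying a server optimizer, and truncating to rank $r$. Its $O(1/\sqrt T)$ guarantee covers only plain averaging, with exact gradients and full participation. We show that the guarantee fails for Adam and AMSGrad, which can diverge on a smooth convex loss. We then introduce a change of variables at the server under which momentum with any bounded positive preconditioner converges. With exact gradients the rate improves to $O(1/T)$, which is optimal in $T$. With $S$ sampled clients and $K$ stochastic local steps, the rate is $O(1/T+\sigma/\sqrt{ST}+\varsigma/\sqrt{SKT})$, where $\sigma$ measures heterogeneity and $\varsigma$ measures gradient noise. Local smoothness and one bounded sublevel set suffice. Under the original smoothness and growth assumptions, an AdaGrad server attains $O(1/T)$ without tuning. The main tool is a stability estimate for truncation that needs no lower bound on the singular values.

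## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2021) fine-tunes a frozen layer through an additive term $W=BA^\top$, where $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{n\times r}$. We call $B,A$ the modules and $W$ the adapter weight. In federated learning, a server has to merge the modules returned by $C$ clients. The paper *Truncate without Fear* [TFLoRA] does so by forming a pseudo-gradient from the averaged products, passing it to a server optimizer, and splitting a truncated SVD of the result into new modules.

That paper bounds the average squared module gradient by $O(1/\sqrt T)$ after $T$ rounds. It assumes smoothness, bounded gradients and bounded client deviation, together with either bounded iterates (its Theorem 2.7) or quadratic growth and bounded minima (its Theorem 2.10). The free choice of server optimizer is a main attraction of the method, but both theorems fix the server to plain averaging.

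Later federated analyses do not fill this gap. FedRot-LoRA (Zhang et al., 2026) assumes bounded gradients and module norms. FedPA-LoRA (Jeon et al., 2026) obtains $O(1/\sqrt{KT})$ under a regularity assumption on the modules. Qiao et al. (2026) keep a reconstruction bias in their bound. Tangent-space error feedback [TSEF] requires a nondegenerate spectrum, and its theorem explicitly excludes AdamW, partial participation and rank collapse.

In centralized training, Wang et al. (2026) sharpen Mu & Klabjan (2026) to $O(1/\sqrt T)$ with exact gradients, assuming only smoothness and a lower bound. They also obtain stochastic complexities $O(\epsilon^{-8})$ and, with variance reduction, $O(\epsilon^{-6})$. Yen et al. (2024) and Tastan et al. (2025) design optimizer states suited to LoRA. Andriianov et al. (2026) analyze tangent-space momentum with constants that depend on the trajectory. We know of no guarantee for an adaptive server whose state is carried through truncations at possibly rank-deficient points. Our contributions are the following.

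1) We prove that TFLoRA with Adam or AMSGrad can diverge. We repair it by whitening the pseudo-gradient, which changes neither the client procedure nor the communication.

2) We prove that the whitening operator is stable across a truncation, with absolute constants and no spectral gap. This gives convergence for a broad class of server optimizers under noise and client sampling. With exact gradients the rate is $O(1/T)$ for arbitrary heterogeneity, and we give a matching lower bound. The rates of both theorems in [TFLoRA] follow as special cases.

3) We prove that with an AdaGrad server the squared module gradients are summable, for every learning rate and momentum parameter.

## 2 PROPOSED APPROACH

Let $\mathcal L=\frac1C\sum_c\mathcal L^c$. As in the analysis of [TFLoRA], we consider one adapted matrix. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. For linear maps on matrices, $\|\cdot\|_{\rm op}$ is induced by the Frobenius norm. We write $[Y]_r$ for any rank-$r$ truncated SVD of $Y$. If $W=U\Sigma V^\top$ with $\Sigma$ of size $r\times r$, its *balanced modules* are $B=U\Sigma^{1/2}$ and $A=V\Sigma^{1/2}$.

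**Whitening the Pseudo-gradient.** Define the positive semidefinite operator
$$M_WZ=(WW^\top)^{1/2}Z+Z(W^\top W)^{1/2}.$$
A small gradient step on balanced modules moves $W$ along $-M_W\nabla\mathcal L(W)$. This operator goes back to Arora et al. (2018); see also Castin et al. (2026) on balanced LoRA. We work with the *whitened gradient* $h(W)=M_W^{1/2}\nabla\mathcal L(W)$. At balanced modules,
$$\|h(W)\|^2=\Big\|\frac{\partial\mathcal L}{\partial B}\Big\|^2+\Big\|\frac{\partial\mathcal L}{\partial A}\Big\|^2,$$
which is the stationarity measure of [TFLoRA]. The server estimates $h(W)$ by applying $(M_W+\lambda)^{-1/2}$ to the pseudo-gradient, with a small damping $\lambda>0$.

**Applying the Server Optimizer.** The server runs momentum on these estimates and applies a self-adjoint preconditioner $D_t$. The preconditioner may depend on the whole history, including the current round. The optimizer state is never rotated, projected or reset.

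**Redistributing the Modules.** The server undoes the change of variables and truncates.

---
**Algorithm 1:** Whitened TFLoRA

**Input:** $W_0$ of rank at most $r$; client step $\eta$ and $\tau=\eta K$; server step $\kappa$; momentum $\beta\in[0,1)$; damping $\lambda$; $y_{-1}=0$.

**for** $t=0,\dots,T-1$ **do**

1. Send the balanced modules of $W_t$ to $S$ uniformly sampled clients.
2. Each of them takes $K$ SGD steps of size $\eta$ on $(B,A)$ and returns $(B_t^c,A_t^c)$.
3. Set $g_t=W_t-\frac1S\sum_cB_t^cA_t^{c\top}$ and $x_t=\tau^{-1}(M_{W_t}+\lambda)^{-1/2}g_t$.
4. Set $y_t=\beta y_{t-1}+(1-\beta)x_t$ and $d_t=-\kappa D_ty_t$.
5. Set $W_{t+1}=[\,W_t+(M_{W_t}+\lambda)^{1/2}d_t\,]_r$.
---

The server optimizer uses only the adapter weights and pseudo-gradients, so this is an instance of the TFLoRA framework. For $\beta=0$, $D_t=I$ and $\kappa=\tau$, the two changes of variables cancel. The algorithm is then exactly the one analyzed in [TFLoRA].

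### 2.1 SHOWCASING THE NEED FOR WHITENING

Applying Adam (Kingma & Ba, 2015) directly gives the entrywise update
$$W_{t+1}=\big[W_t-\kappa\,y_t/(\sqrt{v_t}+\varepsilon)\big]_r. \tag{1}$$
Here $y_t$ and $v_t$ are exponential averages of $g_t/\tau$ and of its square, started at zero, with parameters $\beta$ and $\beta_2$. Dividing by $\tau$ only rescales $\varepsilon$.

**Proposition 2.1.** *Let $m=n=r=5$ and $C=1$, with exact gradients. There are constants $\tau_0,c>0$ and a convex loss, with bounded Lipschitz gradient and bounded sublevel sets, such that the following holds. For all $\beta,\beta_2\in[0,1)$ and $\bar\kappa,\bar\varepsilon>0$ there is $W_0$ from which (1) satisfies*
$$\mathcal L(W_t)\uparrow\infty,\qquad \|h(W_t)\|^2\ge c\,(1+(1-\beta)\kappa t),$$
*for every $K$, $0<\tau\le\tau_0$, $0<\kappa\le\bar\kappa$ and $0\le\varepsilon\le\bar\varepsilon$. The same holds with bias correction and for AMSGrad.*

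The cause is that the entrywise sign of $-M_W\nabla\mathcal L$ can point uphill. This differs from the failure found by Reddi et al. (2018), which uses varying sample losses and is cured by AMSGrad.

### 2.2 CONVERGENCE ANALYSIS

Fix a radius $\rho\ge\|W_0\|$.

**Assumption 2.2.** (Local Smoothness) We have $\mathcal L_*=\inf\mathcal L>-\infty$. Clients use independent unbiased sample gradients. On the ball $\|W\|\le4\rho$, each sample gradient is $L$-Lipschitz and has norm at most $G$.

For finite datasets and twice continuously differentiable losses, such $G$ and $L$ exist for every $\rho$. With exact gradients, their existence follows from the smoothness assumption of [TFLoRA] alone. Put
$$\Delta=\mathcal L(W_0)-\mathcal L_*>0,\qquad \ell=9(G+L\rho).$$
Let $\nu^2$ bound the variance of the average of one round's $SK$ sample gradients, all evaluated at a fixed $W$ with $\|W\|\le\rho$. If the client deviation on this ball is at most $\sigma$ and the sample variance is at most $\varsigma^2$, we may take
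$$\nu^2=\mathbf 1_{S<C}\,\frac{\sigma^2}{S}+\frac{\varsigma^2}{SK}.$$

**Assumption 2.3.** (Bounded Preconditioner) There is $\theta>0$ such that $\theta I\preceq D_t\preceq I$ whenever $x_0,\dots,x_t$ have norm at most $4G\sqrt\rho$.

Plain momentum has $\theta=1$. For Adam with any $\beta_2$, and for AMSGrad, the second moment $v_t$ is formed from the $x_t$, and $D_t$ multiplies entrywise by $\varepsilon/(\sqrt{v_t}+\varepsilon)$ with $\varepsilon>0$. Then $\theta=\varepsilon/(4G\sqrt\rho+\varepsilon)$.

Momentum is useful only if $h$ changes little between rounds. This is not evident here, because truncation can be discontinuous and $W\mapsto M_W^{1/2}$ is not Lipschitz near rank-deficient matrices. Our key lemma shows that neither fact matters for the steps the algorithm takes.

**Lemma 2.4.** *Let $\operatorname{rank}W\le r$ and $\lambda\ge0$. For any $d$, the matrix $W'=[W+(M_W+\lambda)^{1/2}d]_r$ satisfies*
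$$\|W'-W-M_W^{1/2}d\|\le\tfrac12\|d\|^2+2\sqrt\lambda\|d\|,\qquad \|M_{W'}^{1/2}-M_W^{1/2}\|_{\rm op}\le9\|d\|+5\sqrt{r\lambda}.$$

**Theorem 2.5.** *Let Assumptions 2.2 and 2.3 hold, together with one of the following:*

*(i) $\|W_t\|\le\rho$ for all $t<T$;*

*(ii) every $W$ of rank at most $r$ with $\mathcal L(W)\le\mathcal L_*+4\Delta$ has $\|W\|\le\rho$;*

*(iii) $\rho\ge\|W_0\|+\sqrt{8\Delta T/L}$.*

*Let $\delta\in(0,1)$, $a=1-\beta$ and $\chi=1+\beta\sqrt r/a$. Suppose*
$$\kappa\le\frac a{4\ell},\qquad 4\kappa a\rho\nu^2T\le\delta\Delta,\qquad \tau\le\min\Big\{\frac1\ell,\frac{\Delta}{15\chi^2\kappa\ell\rho G^2T}\Big\},\qquad\lambda=\frac{\tau\ell\rho}4. \tag{2}$$
*Then, with probability at least $1-\delta$ (probability one if $\nu=0$), Algorithm 1 satisfies $\mathcal L(W_t)\le\mathcal L_*+4\Delta$ for all $t\le T$ and*
$$\frac1T\sum_{t<T}\Big(\Big\|\frac{\partial\mathcal L}{\partial B_t}\Big\|^2+\Big\|\frac{\partial\mathcal L}{\partial A_t}\Big\|^2\Big)\le\frac{8\Delta}{\theta\kappa T}.$$
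*In particular, fix $a_0\in(0,1]$ and take $a=\min\{a_0,\sqrt{\delta\ell\Delta/(\rho\nu^2T)}\}$ and $\kappa=a/(4\ell)$. The bound is then at most*
$$\frac{32}\theta\Big(\frac{\ell\Delta}{a_0T}+\nu\sqrt{\frac{\rho\ell\Delta}{\delta T}}\Big).$$

Condition (i) is the bounded-iterate assumption of [TFLoRA], and (ii) follows from its quadratic growth and bounded minima. Its setting has $\nu=0$. So in both of its cases the rate improves from $O(1/\sqrt T)$ to $O(1/T)$, for every $K$ and every fixed $\beta$. Taking instead $\beta=0$, $D_t=I$ and $\kappa=\tau\asymp T^{-1/2}$ recovers the original algorithm and rate.

The global bounds on gradients and client deviation are no longer needed. This matters because a globally bounded gradient is incompatible with quadratic growth away from a bounded set.

Condition (iii) removes all boundedness assumptions. For globally smooth client losses it holds with $\ell=O(\sqrt T)$. With $\nu=0$ and $\theta$ fixed, the rate is then $O(1/\sqrt T)$, matching the centralized bound of Wang et al. (2026).

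Lemma 2.4 also lets the server reuse old messages, as Gu et al. (2021) do without a rank constraint. The fast rate then survives irregular participation.

**Corollary 2.6.** *Suppose gradients are exact and all clients report in round $0$. Afterwards let participation be arbitrary, provided each client's latest report is at most $E$ rounds old. Let $x_t$ be the average over all clients of the latest message $\tau^{-1}(M_{W_s}+\lambda)^{-1/2}(W_s-B_s^cA_s^{c\top})$. Then Theorem 2.5 holds with $\nu=0$, $\kappa=1/(4\ell(E+1/a))$ and $\chi=1+(E+\beta/a)\sqrt r$. Its bound is $32(E+1/a)\ell\Delta/(\theta T)$.*

Next we show that $1/T$ cannot be improved. The point $W=0$ is always stationary in the modules, so the lower bound must concern points that also obey the loss bound of Theorem 2.5.

**Proposition 2.7.** *For every $N$ and every randomized first-order algorithm there is an instance, with $r=1$, $\rho=30$, $\Delta\le12$ and absolute constants $G,L$, that satisfies Assumption 2.2 and (ii) and has the following property. With probability at least $1/2$, each of the first $N$ query points $W$ with $\mathcal L(W)\le\mathcal L_*+4\Delta$ has $\|h(W)\|^2\ge1/(4N)$.*

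Since $T$ rounds use at most $CKT$ queries, $1/T$ is the optimal dimension-free rate for fixed $C$ and $K$.

Finally, a growth condition removes the need to know any problem constant.

**Assumption 2.8.** (Superlinear Growth) Each $\nabla\mathcal L^c$ is globally Lipschitz, and $\mathcal L(W)\ge\mu\|W\|^\gamma-c_0$ for some $\mu>0$, $\gamma>1$ and $c_0$.

The smoothness, quadratic growth and bounded minima of [TFLoRA] imply this with $\gamma=2$.

**Theorem 2.9.** *Let Assumption 2.8 hold, with exact gradients and $S=C$. Choose any $\kappa,\varepsilon,\tau_*>0$, $\beta\in[0,1)$ and $K\ge1$. With $R_t=1+\|W_t\|$, run Algorithm 1 using*
$$\tau_t=\frac{\tau_*}{(t+1)^2R_t^4},\qquad\lambda_t=\tau_tR_t^2,\qquad v_t=\varepsilon^2+\sum_{s\le t}x_s^2,\qquad d_t=-\kappa\frac{y_t}{\sqrt{v_t}},$$
*where the last two formulas are entrywise. Then the iterates are bounded and $\sum_{t\ge0}\|h(W_t)\|^2<\infty$. Hence the average squared module gradient is $O(1/T)$, the smallest is $o(1/T)$, and the module gradients tend to zero.*

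## 3 CONCLUSION

Whitening makes momentum and adaptive servers compatible with rank truncation, and it improves the rate of TFLoRA to the optimal $O(1/T)$. Our results are theoretical, and we report no experiments. Local steps improve only the noise term of our bound. The client step in (2) is small, although Remark B.6 gives a variant that allows the original order $\eta\asymp1/(K\sqrt T)$. The constant in Theorem 2.9 depends on the dimensions and on the chosen parameters.

## REFERENCES

- [TFLoRA] Truncate without fear: Module aggregation and redistribution in federated low-rank adaptation.
- [TSEF] On the observability of heterogeneous federated LoRA under secure aggregation via tangent-space error feedback. arXiv:2612.17976, 2026.
- Andriianov, Veprikov, Beznosikov. LoRA-TSD. arXiv:2609.02734, 2026.
- Arora, Cohen, Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
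- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- Castin, Nadjahi, Ablin, Peyré. Balanced LoRA. arXiv:2605.31484, 2026.
- Cheng, Huang, Wu, Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.
- Défossez, Bottou, Bach, Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.
- Gu, Huang, Zhang, Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
- Guo, Xu, Yin, Jin, Yang. A novel convergence analysis for algorithms of the Adam family. 2021.
- Hu et al. LoRA: Low-rank adaptation of large language models. 2021.
- Jeon et al. FedPA-LoRA. arXiv:2608.15381, 2026.
- Kingma, Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- Li, Rakhlin, Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS, 2023.
- Mirsky. Symmetric gauge functions and unitarily invariant norms. Quart. J. Math., 1960.
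- Mu, Klabjan. On the convergence rate of LoRA gradient descent. ICML, 2026.
- Qiao et al. Align before aggregation. arXiv:2611.07598, 2026.
- Reddi, Kale, Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- Reddi et al. Adaptive federated optimization. ICLR, 2021.
- Ricard. Hölder estimates for the noncommutative Mazur maps. Arch. Math., 2015.
- Tastan et al. LoFT: Low-rank adaptation that behaves like full fine-tuning. 2025.
- Wang, Liu, Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
- Ward, Wu, Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. ICML, 2019.
- Yen et al. LoRA done RITE. arXiv:2410.20625, 2024.
- Zhang, Kim, Cha, Vikalo. FedRot-LoRA. arXiv:2602.23638, 2026.

## A PROOF OF PROPOSITION 2.1

**An uphill sign pattern.** Let $R=\mathbf 1\mathbf 1^\top-2\operatorname{diag}(0,1,1,1,1)$, whose entries are $\pm1$. In the orthonormal pair $e_1$, $\frac12(0,1,1,1,1)^\top$ it acts as $\left(\begin{smallmatrix}1&2\\2&2\end{smallmatrix}\right)$, with eigenvalues $(3\pm\sqrt{17})/2$. On the orthogonal complement it equals $-2I$. Hence $\sigma_{\min}(R)>1/2$ and $\|R\|_*=6+\sqrt{17}$.

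The polar factor $O$ of $R$ acts on the first subspace as $\frac1{\sqrt{17}}\left(\begin{smallmatrix}-1&4\\4&1\end{smallmatrix}\right)$, and $M_RO=2R$. Put $Y=R+49e_1e_1^\top$ and $\Gamma=-M_R^{-1}Y$. Then $Y$ has sign pattern $R$, while
$$\langle\Gamma,R\rangle=-\tfrac12\langle Y,O\rangle=\tfrac12\big(49/\sqrt{17}-6-\sqrt{17}\big)>0 .$$

**The loss.** Let $\alpha=\langle\Gamma,R\rangle/(2\|R\|)$. Define $\mathcal L$ by convolving $\max\{\langle\Gamma,W\rangle,\alpha\|W\|\}$ with a smooth radial probability density supported in the unit ball. This loss is convex, has bounded Lipschitz gradient, and is at least $\alpha\|W\|$. The open cone $\{\langle\Gamma,W\rangle>\alpha\|W\|\}$ contains $R$. At distance more than $1$ from its complement, $\mathcal L(W)=\langle\Gamma,W\rangle$.

**The pseudo-gradient.** Set
$$\Xi(W)=\begin{pmatrix}(WW^\top)^{1/2}&W\\W^\top&(W^\top W)^{1/2}\end{pmatrix},\qquad\hat\Gamma=\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix},\qquad\Lambda_k=(I-\eta\hat\Gamma)^k.$$
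For the linear loss $\langle\Gamma,W\rangle$, the product after $k$ local steps is the upper right block of $\Lambda_k\Xi(W)\Lambda_k$. So $\Psi(W):=g/\tau$ is positively homogeneous of degree one and smooth near $R$.

We have $\Lambda_K=I-\tau\hat\Gamma+O(\tau^2)$ uniformly in $K$. Hence, as $\tau\to0$, $\Psi$ converges to $W\mapsto M_W\Gamma$ in $C^1$ near $R$, uniformly in $K$. By homogeneity, the derivative of this limit at $R$ in direction $R$ is $-Y$.

Let $\mathcal N=\{Z:\max_{ij}|Z_{ij}-R_{ij}|\le\delta_0\}$. By continuity we can fix $\delta_0,\tau_0>0$ and $\bar s\ge1$ such that, for $\tau\le\tau_0$, $s\ge\bar s$ and $Z,Z'\in\mathcal N$:

- all local iterates from $sZ$ stay where $\mathcal L$ is linear;
- $\sigma_{\min}(Z)\ge1/2$ and $\langle\Gamma,Z\rangle\ge\frac12\langle\Gamma,R\rangle$;
- $-R_{ij}\big(\Psi'(sZ)[Z']\big)_{ij}\in[\frac12,51]$ for all $i,j$.

**The iteration.** Let $W_0=s_0R$ with $s_0\ge\bar s$. Put $c_t=(1-\beta^{t+1})/(1-\beta_2^{t+1})^{1/2}$, or $c_t=1$ with bias correction. With $b=1-\max\{\beta,\beta_2\}$, we have $1-\beta\le c_t\le b^{-1/2}$. No truncation occurs, since $r=5$. We prove by induction that $W_{t+1}-W_t\in\kappa c_t\mathcal N$.

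Suppose this holds before round $t$. By convexity, $W_t\in s_t\mathcal N$ with $s_t=s_0+\kappa\sum_{k<t}c_k$. The segments between earlier iterates also lie in $\bigcup_{s\ge s_0}s\mathcal N$.

Fix an entry and put $\psi_k=-R_{ij}\Psi(W_k)_{ij}$. The third property and Euler's identity give $\psi_k\ge s_0/2$ for $k\le t$. The same property shows that successive increments of $\psi_k$ lie in $[0,51\bar\kappa b^{-1/2}]$.

The normalized exponential weights have mean lag at most $1/b$. So the normalized average of the $\psi_k$, and their normalized root mean square, both lie in $[\psi_t-51\bar\kappa b^{-3/2},\psi_t]$. This entry of the update equals $\kappa c_tR_{ij}$ times the ratio of these two quantities, with at most $\bar\varepsilon b^{-1/2}$ added to the denominator. For $s_0$ large, independently of $t$, the ratio is within $\delta_0$ of $1$. This closes the induction. The second moments are nondecreasing, so AMSGrad takes the same steps.

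Each step therefore raises the loss by at least $\frac12(1-\beta)\kappa\langle\Gamma,R\rangle$. Moreover $\|h(W_t)\|^2\ge2\sigma_{\min}(W_t)\|\Gamma\|^2\ge s_t\|\Gamma\|^2$. □

## B CONVERGENCE PROOF

Write $p_W=(WW^\top)^{1/4}$ and $q_W=(W^\top W)^{1/4}$. Define the pseudometric
$$\omega(W,W')=\big(\|p_{W'}-p_W\|^2+\|q_{W'}-q_W\|^2\big)^{1/2}.$$
For the balanced modules of $W$, let $J(\delta_B,\delta_A)=\delta_BA^\top+B\delta_A^\top$. Then $J^*Z=(ZA,Z^\top B)$ and $JJ^*=M_W$. Also $\|M_W\|_{\rm op}\le2\|W\|$.

We use three known facts.

**(F1)** (Mirsky, 1960) In every unitarily invariant norm, $[Y]_r$ is a closest matrix to $Y$ of rank at most $r$.

**(F2)** Let $H',H$ be symmetric, with eigenvalues $\mu_i',\mu_j$. Let $c_{ij}$ be the inner products between their orthonormal eigenvectors. Expanding in these two bases gives $\|\phi(H')-\phi(H)\|^2=\sum c_{ij}^2(\phi(\mu_i')-\phi(\mu_j))^2$. In particular, a $1$-Lipschitz $\phi$ is $1$-Lipschitz in Frobenius norm.

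**(F3)** If $X',X\succeq0$ and $\|\Gamma\|_2\le1$, then $\|X'^{1/2}\Gamma-\Gamma X^{1/2}\|^2\le2\|X'\Gamma-\Gamma X\|_*$. This is Lemma 2.4 of Ricard (2015), with $p=1$ and exponent $1/2$, applied to $\operatorname{diag}(X',X)$ and $\left(\begin{smallmatrix}0&\Gamma\\0&0\end{smallmatrix}\right)$.

**Lemma B.1.** $\|M_{W'}^{1/2}-M_W^{1/2}\|_{\rm op}\le\sqrt2\,\omega(W,W')$.

*Proof.* First change $p=p_W$ to $p'=p_{W'}$, keeping $q_W$ fixed. If $q_Wv=sv$, then $(M_W^{1/2}Z)v=(p^2+s^2I)^{1/2}Zv$. The function $u\mapsto\sqrt{u^2+s^2}$ is $1$-Lipschitz, so by (F2) this vector changes by at most $\|p'-p\|\|Zv\|$. Summing squares over an eigenbasis of $q_W$ shows that the operator changes by at most $\|p'-p\|$. Changing $q_W$ is symmetric, and the two bounds sum to at most $\sqrt2\,\omega(W,W')$. □

The next lemma is an explicit form of Ricard's Hölder estimate and follows his decomposition by signs.

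**Lemma B.2.** $\omega(W,W')^2\le6\|W'-W\|_*$.

*Proof.* Let $H=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$, so that $|H|^{1/2}=\operatorname{diag}(p_W,q_W)$. Let $\Pi$ project onto its nonnegative eigenspaces. Define $H',\Pi'$ likewise and put $Z=H'-H$. By (F2),
$$\omega^2=\sum c_{ij}^2\big(|\mu_i'|^{1/2}-|\mu_j|^{1/2}\big)^2.$$

Apply (F3) to the positive parts of $H',H$ with $\Gamma=\Pi'\Pi$. The pairs of nonnegative eigenvalues contribute at most $2\|\Pi'Z\Pi\|_*$. Likewise, the pairs of negative eigenvalues contribute at most $2\|(I-\Pi')Z(I-\Pi)\|_*$. These two blocks have orthogonal row and column spaces, and their sum is $\frac12(Z+(2\Pi'-I)Z(2\Pi-I))$. So together they contribute at most $2\|Z\|_*$.

The remaining pairs contribute at most the sum over them of $c_{ij}^2(|\mu_i'|+|\mu_j|)$. That sum equals $\langle Z,\Pi'-\Pi\rangle\le\|Z\|_*$. Finally, $\|Z\|_*=2\|W'-W\|_*$. □

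For perturbations of a special form, the Hölder bound improves to a Lipschitz bound.

**Lemma B.3.** *If $W'-W=p_{W'}Z_1+Z_2q_W$, then $\omega(W,W')^2\le2(\|Z_1\|^2+\|Z_2\|^2)$.*

*Proof.* Pad with zeros to make all matrices square. Take full SVDs $W'=U'\operatorname{diag}(s')V'^\top$ and $W=U\operatorname{diag}(s)V^\top$. The matrices $X=U'^\top U$ and $Y=V'^\top V$ are orthogonal. Multiplying the hypothesis by $U'^\top$ and $V$ gives
$$s_i'Y_{ij}-s_jX_{ij}=\sqrt{s_i'}\,(U'^\top Z_1V)_{ij}+\sqrt{s_j}\,(U'^\top Z_2V)_{ij}.$$
By Cauchy–Schwarz, with $0/0=0$,
$$\Sigma_1:=\sum_{ij}\frac{(s_i'Y_{ij}-s_jX_{ij})^2}{s_i'+s_j}\le\|Z_1\|^2+\|Z_2\|^2.$$
Let $\Sigma_2$ be the same sum with $X$ and $Y$ exchanged. Then
$$\Sigma_1-\Sigma_2=\sum_{ij}(s_i'-s_j)(Y_{ij}^2-X_{ij}^2)=0,$$
because all rows and columns of $X$ and $Y$ are unit vectors. Using $2X_{ij}Y_{ij}\le X_{ij}^2+Y_{ij}^2$ and then (F2),
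$$2\Sigma_1=\Sigma_1+\Sigma_2\ge\sum_{ij}\frac{(s_i'-s_j)^2}{s_i'+s_j}(X_{ij}^2+Y_{ij}^2)\ge\sum_{ij}\Big(\sqrt{s_i'}-\sqrt{s_j}\Big)^2(X_{ij}^2+Y_{ij}^2)=\omega^2.\qquad\square$$

### B.1 PROOF OF LEMMA 2.4

Write $M=M_W$ and $N=W'-W-M^{1/2}d$.

**The truncation error.** Let $(\delta_B,\delta_A)=J^*(M^\dagger)^{1/2}d$. This pair has norm at most $\|d\|$, and $J(\delta_B,\delta_A)=M^{1/2}d$. Put $Q=\delta_B\delta_A^\top$, so that $\|Q\|_*\le\frac12\|d\|^2$. The matrix
$$W^\circ=(B+\delta_B)(A+\delta_A)^\top=W+M^{1/2}d+Q$$
has rank at most $r$.

The matrix being truncated is $Y=W^\circ-Q+Z$, where $Z=((M+\lambda)^{1/2}-M^{1/2})d$ has $\|Z\|\le\sqrt\lambda\|d\|$. By (F1), $\|W'-Y\|\le\|Z-Q\|$. Since $N=(W'-Y)+Z$, the first claim follows.

Now apply (F1) in the norm $\|\cdot\|_{(2r)}$ that sums the $2r$ largest singular values. As $W'-W^\circ$ has rank at most $2r$,
$$\|W'-W^\circ\|_*\le2\|Z-Q\|_{(2r)}\le2\sqrt{2r\lambda}\,\|d\|+\|d\|^2.$$
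Since $N=W'-W^\circ+Q$, we get $\|N\|_*\le\frac52\|d\|^2+2r\lambda$.

**An implicit comparison point.** We have $B=p_WU$ and $A=q_WV$. Therefore $M^{1/2}d=p_WZ_1+Z_2q_W$, where $Z_1=U\delta_A^\top$ and $Z_2=\delta_BV^\top$ satisfy $\|Z_1\|^2+\|Z_2\|^2\le\|d\|^2$.

The map $X\mapsto W+p_XZ_1+Z_2q_W$ is continuous and grows as $O(1+\|X\|^{1/2})$. It sends a large ball into itself, so it has a fixed point $\tilde W$ by Brouwer's theorem. Lemma B.3 gives $\omega(W,\tilde W)\le\sqrt2\|d\|$. Hence
$$\|W'-\tilde W\|_*=\|N-(p_{\tilde W}-p_W)Z_1\|_*\le\|N\|_*+\sqrt2\|d\|^2\le4\|d\|^2+2r\lambda.$$
Lemma B.2 now gives $\omega(\tilde W,W')\le\sqrt{24}\|d\|+\sqrt{12r\lambda}$. By the triangle inequality and Lemma B.1,
$$\|M_{W'}^{1/2}-M^{1/2}\|_{\rm op}\le(2+\sqrt{48})\|d\|+\sqrt{24r\lambda}\le9\|d\|+5\sqrt{r\lambda}.\qquad\square$$

### B.2 ONE COMMUNICATION ROUND

In this subsection Assumption 2.2 holds, $\operatorname{rank}W\le r$ and $\|W\|\le\rho$.

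**Lemma B.4.** *Let $\|d\|\le\sqrt\rho$ and $0\le\lambda\le\rho/4$, and let $W'$ be as in Lemma 2.4. Then $\|W'-W\|\le3\sqrt\rho\|d\|$, and*
$$\mathcal L(W')\le\mathcal L(W)+\langle h(W),d\rangle+\tfrac\ell2\|d\|^2+2G\sqrt\lambda\|d\|, \tag{3}$$
$$\|h(W')-h(W)\|\le\ell\|d\|+5G\sqrt{r\lambda}. \tag{4}$$
*The same bounds hold for each $\mathcal L^c$ and its whitened gradient.*

*Proof.* Lemma 2.4 gives $\|W'-W\|\le(\sqrt2+\frac12+1)\sqrt\rho\|d\|$. So the segment from $W$ to $W'$ lies in the ball of radius $4\rho$. With $N$ as in Section B.1, smoothness gives
$$\mathcal L(W')\le\mathcal L(W)+\langle h(W),d\rangle+G\|N\|+\tfrac92L\rho\|d\|^2,$$
which implies (3). For (4), write
$$h(W')-h(W)=(M_{W'}^{1/2}-M_W^{1/2})\nabla\mathcal L(W')+M_W^{1/2}\big(\nabla\mathcal L(W')-\nabla\mathcal L(W)\big).$$
The two terms have norms at most $G(9\|d\|+5\sqrt{r\lambda})$ and $3\sqrt2L\rho\|d\|$. □

**Lemma B.5.** *Consider a round started at $W$, with $\tau G\le1/2$ and $\lambda>0$. Let $\bar G$ be the average of the gradients of its $SK$ samples, all evaluated at $W$. For every realization of the samples,*
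$$\|x-M_W^{1/2}\bar G\|\le\tfrac12G\sqrt\lambda+\tau G\ell\sqrt\rho+4\tau G^2\rho/\sqrt\lambda.$$

*Proof.* Fix a client. Its updates are $B_{k+1}=B_k-\eta G_kA_k$ and $A_{k+1}=A_k-\eta G_k^\top B_k$, where $G_k$ is the sample gradient at $B_kA_k^\top$. By induction on $k\le K$,
$$\|B_k\|_2,\|A_k\|_2\le(1+\eta G)^k\sqrt\rho\le2\sqrt\rho,\qquad\|B_k-B\|,\|A_k-A\|\le2\tau G\sqrt\rho,$$
and $\|B_kA_k^\top-W\|\le6\tau G\rho\le3\rho$. The last bound ensures $\|G_k\|\le G$, which continues the induction.

Let $G_k^0$ be the gradient of the same sample at $W$. Then
$$\|G_kA_k-G_k^0A\|\le2\tau G^2\sqrt\rho+6\tau GL\rho^{3/2}\le\tfrac23\tau G\ell\sqrt\rho,$$
and the same holds for the other module. So the module displacement, averaged over clients, is
$$\bar\delta=-\tau(J^*\bar G+\zeta),\qquad\|\zeta\|\le\tau G\ell\sqrt\rho. \tag{5}$$

Expanding the products gives $g=\tau(M_W\bar G+J\zeta)-\bar Q$. Here $\bar Q$ is the average of $(B_K-B)(A_K-A)^\top$, so $\|\bar Q\|\le4\tau^2G^2\rho$. Now apply $\tau^{-1}(M_W+\lambda)^{-1/2}$. The three error terms follow from
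$$0\le\sqrt s-\frac s{\sqrt{s+\lambda}}\le\frac{\sqrt\lambda}2\quad(s\ge0),\qquad\|(M_W+\lambda)^{-1/2}J\|_{\rm op}\le1,\qquad\|(M_W+\lambda)^{-1/2}\|_{\rm op}\le\lambda^{-1/2}.\quad\square$$

### B.3 PROOF OF THEOREM 2.5

Given (3) and (4), we can combine the momentum-error argument of Guo et al. (2021) and Cheng et al. (2024) with a stopping time, as in Li et al. (2023). The use of separate client and server steps follows Reddi et al. (2021).

**Stopping.** Write $h_t=h(W_t)$. Let $t_*$ be the first $t<T$ with $\|W_t\|>\rho$, or $T$ if there is none. For $t<t_*$, decompose
$$x_t=h_t+z_t+e_t,\qquad z_t=M_{W_t}^{1/2}\big(\bar G_t-\nabla\mathcal L(W_t)\big).$$
Since $\tau\ell\le1$, $G\le\ell/9$ and $\lambda=\tau\ell\rho/4\le\rho/4$, Lemma B.5 gives
$$\|e_t\|\le\big(\tfrac12+2+\tfrac{16}9\big)G\sqrt\lambda\le5G\sqrt\lambda.$$
Thus $\|x_t\|\le(\sqrt2+\frac52)G\sqrt\rho\le4G\sqrt\rho$. Assumption 2.3 applies and $\|d_t\|\le4\kappa G\sqrt\rho\le\sqrt\rho$. So Lemma B.4 holds in every round $t<t_*$.

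**Noise.** Set $z_t=0$ for $t\ge t_*$. The event $\{t<t_*\}$ is determined before round $t$, so the $z_t$ are martingale differences with $\mathbb E\|z_t\|^2\le2\rho\nu^2$. By their orthogonality,
$$\mathcal Z:=\sum_{t<T}\Big\|a\sum_{s\le t}\beta^{t-s}z_s\Big\|^2\quad\text{satisfies}\quad\mathbb E\mathcal Z\le2a\rho\nu^2T.$$
By Markov's inequality and (2), $2\kappa\mathcal Z\le\Delta$ with probability at least $1-\delta$. If $\nu=0$, then $\mathcal Z=0$ almost surely. The rest of the proof is deterministic on this event.

**Momentum error.** Unrolling the recursion for $u_t=y_t-h_t$ gives
$$u_t=-\beta^{t+1}h_0+\sum_{s=1}^t\beta^{t-s+1}(h_{s-1}-h_s)+a\sum_{s=0}^t\beta^{t-s}(e_s+z_s).$$
Fix $k\le t_*$. Write $|u|^2=\sum_{t<k}\|u_t\|^2$, and similarly for other sequences. Young's convolution inequality and (4) give
$$|u|\le\frac{\|h_0\|}{\sqrt a}+\frac\beta a\,\ell|d|+5\chi G\sqrt{\lambda T}+\sqrt{\mathcal Z}. \tag{6}$$

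**Descent.** By polarization in the inner product defined by $D_t$, and since $D_t^2\preceq D_t$,
$$\langle h_t,d_t\rangle=-\frac\kappa2\big(\|h_t\|_{D_t}^2+\|y_t\|_{D_t}^2-\|u_t\|_{D_t}^2\big)\le-\frac{\kappa\theta}2\|h_t\|^2-\frac{\|d_t\|^2}{2\kappa}+\frac\kappa2\|u_t\|^2.$$
Insert this in (3). Use $\ell/2\le1/(8\kappa)$ and $2G\sqrt\lambda\|d_t\|\le\|d_t\|^2/(8\kappa)+8\kappa G^2\lambda$, and sum over $t<k$:
$$\mathcal L(W_k)-\mathcal L_*+\frac{\kappa\theta}2|h|^2+\frac{|d|^2}{4\kappa}\le\Delta+\frac\kappa2|u|^2+8\kappa G^2\lambda T.$$
Squaring (6) and using $\kappa\le a/(4\ell)$ gives
$$\frac\kappa2|u|^2\le\frac{\|h_0\|^2}{2\ell}+\frac{|d|^2}{8\kappa}+50\kappa\chi^2G^2\lambda T+2\kappa\mathcal Z.$$
Applying (3) with $\lambda=0$ and $d=-h_0/\ell$ shows that $\|h_0\|^2\le2\ell\Delta$. By (2), $58\kappa\chi^2G^2\lambda T\le\Delta$. Therefore
$$\mathcal L(W_k)-\mathcal L_*+\frac{\kappa\theta}2\sum_{t<k}\|h_t\|^2+\frac1{8\kappa}\sum_{t<k}\|d_t\|^2\le4\Delta\qquad(k\le t_*). \tag{7}$$

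**No early exit.** Under (i), $t_*=T$. Under (ii), inequality (7) gives $\|W_{t_*}\|\le\rho$, so again $t_*=T$. Under (iii), Lemma B.4, (7) and $\kappa\rho\le1/(36L)$ give
$$\|W_{t_*}-W_0\|\le3\sqrt\rho\sum_{t<t_*}\|d_t\|\le3\sqrt{32\rho\kappa\Delta T}\le\sqrt{8\Delta T/L},$$
and the same conclusion follows. Thus (7) holds for all $k\le T$, which proves both claims. The stated choice of $a$ and $\kappa$ meets the first two conditions in (2), and substituting it gives the last bound. □

**Remark B.6.** The server also knows the averaged module displacement $\bar\delta_t$. It can set $\lambda=0$ and use $x_t=-\tau^{-1}(M_{W_t}^\dagger)^{1/2}J\bar\delta_t$. By (5), $\|e_t\|\le\tau G\ell\sqrt\rho$. The proof then goes through with $2\kappa\tau^2G^2\ell^2\rho T$ in place of $58\kappa\chi^2G^2\lambda T$. So for this variant the conditions on $\tau$ relax to $\tau\le1/\ell$ and $\tau^2\le\Delta/(2\kappa G^2\ell^2\rho T)$.

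### B.4 PROOF OF COROLLARY 2.6

Apply Lemma B.5 to one client at a time. Before $t_*$, each stored message has norm at most $4G\sqrt\rho$. It is also within $5G\sqrt\lambda$ of that client's whitened gradient in the round when it was sent. Applying (4) to each $\mathcal L^c$, we get $x_t=h_t+e_t$ with
$$\|e_t\|\le5G\sqrt\lambda+\sum_{j=\max\{0,t-E\}}^{t-1}\big(\ell\|d_j\|+5G\sqrt{r\lambda}\big).$$
Hence (6) holds with $\mathcal Z=0$, with the new $\chi$, and with $E+\beta/a$ in place of $\beta/a$. The new step satisfies $\kappa\ell(E+\beta/a)\le1/4$ and $\kappa\le a/(4\ell)$, so the rest of Section B.3 is unchanged. □

### B.5 PROOF OF PROPOSITION 2.7

We use the construction of Carmon et al. (2020, Sections 4 and 5.2). For each $N$ it gives a random function $\phi(z)=\tilde\phi(z)+\|z\|^2/10$, in a dimension depending on $N$, with three properties:

- $\tilde\phi(0)-\inf\tilde\phi\le12N$;
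- $\nabla\phi$ is Lipschitz with an absolute constant;
- for any randomized algorithm, with probability at least $1/2$, its first $N$ queries all have $\|\nabla\phi\|>1/2$.

Take $n=r=1$ and write $W=(w,z)$ as a column. Give every client the loss
$$\mathcal L(W)=(w-8)^2+\big(\phi(\sqrt Nz)-\phi(0)\big)/N,\qquad W_0=(8,0).$$
Then $\mathcal L(W_0)=0$ and $\mathcal L(W)\ge(w-8)^2+\|z\|^2/10-12$. So $\Delta\le12$ and $\mathcal L_*+4\Delta=3\Delta\le36$. On that sublevel set $(w-8)^2+\|z\|^2/10\le48$, which implies $1\le\|W\|\le30$.

The smoothness constant $L$ is absolute. Since $\|\nabla\mathcal L(W_0)\|^2\le2L\Delta$, so is $G$. One query to $\mathcal L$ can be simulated by one query to $\phi$. So with probability at least $1/2$, each of the first $N$ queries that lies in the sublevel set has
$$\|h(W)\|^2\ge\|W\|\,\|\nabla\mathcal L(W)\|^2\ge1/(4N).$$
By averaging, the same holds for some fixed realization of $\phi$. □

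## C CONVERGENCE WITHOUT TUNING

We prove Theorem 2.9. The logarithmic summation below is standard for AdaGrad (Ward et al., 2019; Défossez et al., 2022). Constants $c,c'>0$ may change between lines. They depend on the problem and the parameters, but not on the round.

**One round.** Let $a=1-\beta$. Jensen's inequality gives, entrywise,
$$y_t^2\le a\sum_{s\le t}\beta^{t-s}x_s^2\le v_t, \tag{8}$$
so $\|d_t\|^2\le\kappa^2mn$. In round $t$ we use the radius $\rho=R_t+\kappa^2mn+4\tau_*$, for which Lemma B.4 applies. By global smoothness, $\rho$, $G$ and $\ell$ can all be taken at most $cR_t$.

It follows that $G\sqrt{\lambda_t}\le c/(t+1)$, and that $\tau_tG\le1/2$ for all but finitely many $t$. For those $t$, Lemma B.5 gives $\|x_t-h(W_t)\|\le c/(t+1)$. Enlarging $c$ covers the finitely many other rounds. Now (3) and Young's inequality yield
$$\mathcal L(W_{t+1})-\mathcal L(W_t)\le\langle x_t,d_t\rangle+cR_t\|d_t\|^2+c(t+1)^{-2}. \tag{9}$$

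**Summation.** Fix one entry. By (8) and the monotonicity of $v_t$,
$$\sum_{t\le k}\frac{y_t^2}{v_t}\le\sum_{s\le k}\frac{x_s^2}{v_s}\le\log\frac{v_k}{\varepsilon^2}.$$
The identity $ax_t=y_t-\beta y_{t-1}$ gives both $ax_ty_t\ge(1-\frac\beta2)y_t^2-\frac\beta2y_{t-1}^2$ and $a^2\sum_{t\le k}x_t^2\le4\sum_{t\le k}y_t^2$. Using monotonicity again,
$$\sum_{t\le k}\frac{x_ty_t}{\sqrt{v_t}}\ge\sum_{t\le k}\frac{y_t^2}{\sqrt{v_t}}\ge\frac{a^2}4\cdot\frac{v_k-\varepsilon^2}{\sqrt{v_k}}\ge\frac{a^2}4\big(\sqrt{v_k}-\varepsilon\big).$$

**Boundedness.** Put $V_k=\varepsilon^{-1}\sum_{ij}\sqrt{(v_k)_{ij}}\ge1$ and $F_k=1+\max_{t\le k+1}(\mathcal L(W_t)-\mathcal L_*)$. Assumption 2.8 gives $R_t\le cF_k^{1/\gamma}$ for $t\le k$. Summing (9) up to any $j\le k$ yields
$$\mathcal L(W_{j+1})-\mathcal L_*+c'V_j\le c+cF_k^{1/\gamma}\log V_k.$$
Take the maximum over $j$ to bound $F_k$, and take $j=k$ to bound $V_k$. Young's inequality then gives
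$$F_k+V_k\le c+cF_k^{1/\gamma}\log V_k\le c+\tfrac12F_k+c(\log V_k)^{\gamma/(\gamma-1)}.$$
Hence $V_k$ and $F_k$ are bounded uniformly in $k$. The bound on $F_k$ bounds the iterates. The bound on $V_k$ gives $\sum_t\|x_t\|^2<\infty$. Since $\|x_t-h(W_t)\|\le c/(t+1)$, we conclude that $\sum_t\|h(W_t)\|^2<\infty$. The $o(1/T)$ claim follows by restricting this sum to $T/2\le t<T$. □

## D DISCUSSION OF COMPUTATIONAL COST

The server already holds the thin SVD $W=U\Sigma V^\top$, with singular values $s_1,\dots,s_r$. Let $P_U=I-UU^\top$ and $P_V=I-VV^\top$, and let $\circ$ denote the entrywise product. For $\phi(s)=(s+\lambda)^{\pm1/2}$,
$$\phi(M_W)Z=U\big([\phi(s_i+s_j)]_{ij}\circ U^\top ZV\big)V^\top+U\phi(\Sigma)U^\top ZP_V+P_UZV\phi(\Sigma)V^\top+\phi(0)P_UZP_V.$$
Each change of variables therefore costs $O(mnr)$ operations, the same order as forming one client's product. The moment buffers have the same size as in TFLoRA with Adam, and each message still contains $(m+n)r$ numbers.
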